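\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\qed}{\hfill$\square$}
\begin{document}
\title{How low a temperature? A sharp threshold for the number of clusters in the Information Bottleneck}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In information theoretic clustering, a temperature $T$ controls how much detail is kept. Still and Bialek argued, from a perturbative bias correction, that a finite data set has a lowest meaningful temperature. We determine this temperature, including its constant. Suppose that $M$ objects from finitely many classes are each described by a well sampled histogram of $n$ observations in $K$ bins. As $M\to\infty$, the threshold is $T_*=t_*/n$, where $t_*$ is the larger root of $t-\alpha-\alpha\ln(t/\alpha)=1$ and $\alpha=(K-1)/(2\ln M)$. Above $T_*$, every global optimum of the empirical Information Bottleneck has exactly one cluster for each well separated family of classes, although the number of clusters is neither bounded nor penalized. Below $T_*$ the number of clusters diverges, and if $K\gg\ln M$ it jumps to $(1-o(1))M$. The threshold exceeds the perturbative estimate by a factor of order at least $M/\ln M$. The proof rests on an asymptotic formula for the strong data processing constant of a random contingency table.
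\end{abstract}

\section{Introduction}
Objects which are alike never look exactly alike in a finite sample. Any clustering method that is asked for enough detail will therefore begin to separate objects on the basis of chance differences. To use such a method, we need to know where this begins.

In the statistical mechanics formulation of clustering, the level of detail is set by a temperature, and clusters split as the temperature is lowered (Rose, Gurewitz and Fox, 1990). The Information Bottleneck (IB) of Tishby, Pereira and Bialek (1999) has this form. Objects $x$ are assigned to clusters $c$ so as to maximize $I(c;v)-TI(c;x)$, where $v$ is the variable of interest. Still and Bialek (2004) asked how far $T$ can be lowered when there are only $N$ observations. They computed the bias of $I(c;v)$ for a fixed assignment, subtracted it, and argued that the corrected information peaks at
\begin{equation}
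T=\frac{\gamma}{2N}\,e^{I(c;x)},\qquad 1<\gamma<K,\label{SB}
\end{equation}
where $K$ is the number of values of $v$ and information is measured in nats. For hard clustering they obtained a charge of $K/2N$ per cluster.

Other work has approached the question from several sides. Uniform deviation bounds control the error in the objective function (Buhmann and Held, 2000; Shamir, Sabato and Tishby, 2010; Seldin and Tishby, 2010). They do not determine the number of clusters, since a cluster of small weight hardly changes the objective. For a known distribution, the first IB transition occurs at the strong data processing constant of Ahlswede and G\'acs (1976); see Anantharam, Gohari, Kamath and Nair (2013) and Wu, Fischer, Chuang and Tegmark (2019). This characterization is variational, and has still to be evaluated for sampled data. Barkai and Sompolinsky (1994) used the replica method to study noise driven splitting for a fixed number of Gaussian centers. With $n$ observations per object, the IB at $T=1/n$ corresponds to maximum likelihood for a multinomial mixture (Slonim and Weiss, 2002). In the one dimensional Gaussian analogue, Polyanskiy and Wu (2020) bound the number of fitted components by a multiple of the logarithm of the sample size. Finally, there are estimators built specifically for the order of a mixture, with minimax guarantees in the Gaussian case (Gassiat and Naulet, 2026).

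In this article we prove that the lowest meaningful temperature exists as a sharp threshold, and we give its value. It depends only on the size of the data table and the number of observations. Solving the ordinary IB problem just above it returns the exact number of well separated classes, which is the one--step procedure that Still and Bialek were seeking. To our knowledge, neither the threshold nor the exact count was known before. The scale $K\sim\ln M$ at which single objects come to dominate, with $M$ the number of objects, has counterparts in the random energy model (Derrida, 1981) and in the memorization transition of diffusion models (Biroli, Bonnaire, de Bortoli and M\'ezard, 2024).

Our results concern global optima of the IB in the limit of many objects. They say what this method can resolve, and do not exclude that other statistics detect weaker structure.

\section{The Information Bottleneck and its critical temperature}
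There are $M$ objects with uniform distribution $U$. Object $x$ has an empirical distribution $w_x(v)=\hat P(v|x)$ on $K\ge2$ bins. All informations below are computed from $U(x)w_x(v)P(c|x)$. We write $\ip ab=\sum_va(v)b(v)$, and $w_Q=\sum_xQ(x)w_x$ for a distribution $Q$ on objects. A cluster has posterior $Q_c(x)=P(x|c)$ and center $q_c=w_{Q_c}$.

An {\it optimal solution} at temperature $T=1/\beta$ maximizes $I(c;v)-TI(c;x)$ over assignments $P(c|x)$ with any finite number of labels. One exists, by Carath\'eodory's theorem and compactness. We discard labels of weight zero and merge labels with equal posteriors, which changes neither information. The number of remaining labels is $N_c$.

We use the Kullback--Leibler divergence $D$, the divergence $\chi^2(a\|b)=\sum(a-b)^2/b$, and the squared Hellinger distance $h^2(a,b)=\sum(\sqrt a-\sqrt b)^2$. They satisfy
\begin{equation}
h^2\le D\le\chi^2,\qquad \chi^2(a\|b)\le4B\,h^2(a,b)\quad\hbox{if } a\le Bb,\label{compare}
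\end{equation}
and $D=(1+o(1))\chi^2/2$ when $a/b\to1$ uniformly. We also use the Gibbs variational principle, $\ln\E_Pe^f=\sup_Q[\E_Qf-D(Q\|P)]$.

\paragraph{The critical temperature} of a set $A$ of objects, with uniform distribution $U_A$ and centroid $m_A=w_{U_A}$, is its strong data processing constant
\begin{equation}
\sigma(A)=\sup_{Q\ne U_A}\frac{D(w_Q\|m_A)}{D(Q\|U_A)},
\end{equation}
where $Q$ ranges over distributions on $A$. Averaging over posteriors shows that every clustering of $A$ has $I(c;v)\le\sigma(A)I(c;x)$. Applying the Gibbs principle in $x$ and in $v$ gives the standard dual form: $\sigma(A)\le T$ if and only if
\begin{equation}
\E_{U_A}\,e^{\ip{w_x}{\ell}/T}\le\ip{m_A}{e^\ell}^{1/T}\qquad\hbox{for all }\ell\in\mathbb R^K.\label{dual}
\end{equation}
Expanding to second order in $\ell$, we get
\begin{equation}
\E_{U_A}\ip{w_x}{u}^2\le\sigma(A)\ip{m_A}{u^2}\qquad\hbox{if }\ip{m_A}{u}=0.\label{var}
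\end{equation}

\paragraph{Optimality conditions.} Suppose that all $w_x(v)$ are positive. For an optimal solution, let $Z(x)=\sum_cP(c)e^{-\beta D(w_x\|q_c)}$. Then
\begin{equation}
Q_c(x)=\frac{e^{-\beta D(w_x\|q_c)}}{MZ(x)},\qquad
\sum_x\frac{e^{-\beta D(w_x\|q)}}{MZ(x)}\le1\quad\hbox{for every distribution }q.\label{kkt}
\end{equation}
The equation is that of Tishby, Pereira and Bialek. The inequality is the gradient condition for mixture likelihoods (Lindsay, 1983).\footnote{Proof: an optimal solution minimizes the cost $I(c;x)+\beta\E D(w_x\|q_c)$. By the Gibbs principle, the cost is at least $-\E_U\ln Z$, with equality only if the equation in (\ref{kkt}) holds. Conversely, take any weights and centers, with partition function $Z'$. Their Boltzmann assignment has cost at most $-\E_U\ln Z'$, because replacing weights by marginals and centers by centroids can only lower it. Hence equality holds, and $Z$ maximizes $\E_U\ln Z'$. Mixing in a center $q$ with infinitesimal weight gives the inequality.}
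We need three consequences:
\begin{eqnarray}
\min_cD(w_x\|q_c)&\le&T\ln M\qquad\hbox{for every }x,\label{cover}\\
\E_{Q_c}\,e^{\beta\ip{w_x}{\ell}}&\le&\ip{q_c}{e^\ell}^\beta\qquad\hbox{for every $c$ and }\ell,\label{chernoff}\\
D(q_c\|q_{c'})&=&T\,D(Q_c\|Q_{c'})\qquad\hbox{for all }c,c'.\label{pair}
\end{eqnarray}
For (\ref{cover}), take $q=w_x$, which gives $Z(x)\ge1/M$. For (\ref{chernoff}), take $q\propto q_ce^\ell$. For (\ref{pair}), average $\ln(Q_c/Q_{c'})=\beta\ip{w_x}{\ln(q_c/q_{c'})}$ over $Q_c$.

\section{Finite sample effects}
Let $w_x$ be the histogram of $n$ independent draws from $P(v|x)$, independently for different objects, so that $N=nM$. The objects belong to $k$ classes, each of size at least $\pi_0M$. In class $j$ we have $P(v|x)=p_j(v)>0$, and we assume $p_i(v)\le Bp_j(v)$ for all $i,j,v$. We let $M\to\infty$ with $k$, $\pi_0$ and $B$ fixed. The numbers $K$ and $n$ and the distributions $p_j$ may vary with $M$. Set
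\begin{equation}
\omega=\frac{\ln(MK)}{n\min_{j,v}p_j(v)},\qquad d=K-1,\qquad\alpha=\frac{d}{2\ln M}.
\end{equation}
Statements about the data are understood to hold with probability tending to one. By Bernstein's inequality and a union bound,
\begin{equation}
\max_{x,v}|w_x(v)/P(v|x)-1|=O(\sqrt\omega+\omega).\label{ratio}
\end{equation}
Thus $\omega\to0$ is a precise version of the perturbative regime of Still and Bialek.

Define
\begin{equation}
T_*=\frac{t_*}{n},\qquad\hbox{where}\quad t_*-\alpha-\alpha\ln\frac{t_*}{\alpha}=1,\quad t_*>\alpha.\label{Tstar}
\end{equation}
The root satisfies $1+\alpha\le t_*\le1+\alpha+\sqrt{2\alpha}$.\footnote{The lower bound is immediate. The upper bound follows from $1+y+y^2/2\le e^y$ at $y=\sqrt{2/\alpha}$.} Hence $T_*\sim1/n$ for $K\ll\ln M$, and $T_*\sim K/(2n\ln M)$ for $K\gg\ln M$.

\paragraph{Theorem 1.} {\it Suppose $\omega\to0$, and fix $0<\varepsilon<1$. There is a constant $C=C(\varepsilon,B,\pi_0)$ such that, with probability tending to one, the following hold for all temperatures and all optimal solutions at once.
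\begin{itemize}
\item[(a)] Let $T\ge(1+\varepsilon)T_*$. Suppose the classes can be divided into $r$ families, with $h^2(p_i,p_j)\le T/C$ within families and $h^2(p_i,p_j)\ge\Delta\ge CT$ between families. Then $N_c=r$. The clusters correspond one to one to the families, and a random object is assigned to a wrong cluster with probability at most $Ce^{-\Delta/(CT)}$.
\item[(b)] Let $T\le(1-\varepsilon)T_*$. Then $N_c\ge L_M$, for a sequence $L_M\to\infty$ which does not depend on $T$. If $K/\ln M$ has a finite positive limit, we can take $L_M=M^b$ for some $b>0$. If $K/\ln M\to\infty$, we can take $L_M=(1-o(1))M$.
\end{itemize}}

In particular, the solution at $T=(1+\varepsilon)T_*$ has exactly $k$ clusters whenever the $h^2(p_i,p_j)$, $i\ne j$, exceed a large constant times $T_*$. Choosing this temperature requires no knowledge of $k$, $B$, $\pi_0$ or the $p_j$. A separation of this order is also necessary. If all $h^2(p_i,p_j)\le T_*/C$, there is one cluster above the threshold and a diverging number below it.

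For a solution with $N_c$ clusters, the temperature (\ref{SB}) is at most $KN_c/2N$. This is below $T_*$ by a factor of at least $M/(2N_c\ln M)$. By part (b), no optimal solution with a bounded number of clusters satisfies (\ref{SB}) when $M$ is large.

\subsection{A single class}
We start with data that have no structure: $k=1$ and $P(v|x)=p(v)$. Write $\sigma$ and $m$ for the critical temperature and the centroid of the whole data set. Here the bins need not be well sampled. The next result allows, for example, one observation per bin on average, with $K$ any fixed power of $M$.

\paragraph{Theorem 2.} {\it If $k=1$ and $\omega\le M^{o(1)}$, then
\begin{equation}
\sigma=(1+o(1))\,\frac\tau n,\qquad\hbox{where}\quad\tau=\max\left\{1,\ \frac{n\max_xD(w_x\|p)}{\ln M}\right\}.\label{law}
\end{equation}}

Some restriction on $\omega$ is needed.\footnote{Take $n=2$ and $p$ uniform on $K\sim M^{2/3}$ bins, so that $m/p\to1$ uniformly. Let $Q$ be uniform on the roughly $2M^{1/3}$ objects which have an observation in the first bin. Then $D(Q\|U)\sim\frac23\ln M$, and $w_Q$ has entropy at most $\frac16\ln M+O(1)$. Thus $\sigma\ge3/4-o(1)$, whereas $\tau/n\le2/3+o(1)$.} The proof uses a theorem of Agrawal (2020): if $\hat p$ is the histogram of any number $n'$ of independent draws from a distribution $p$ on $K$ bins, then
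\begin{equation}
\E\,e^{\lambda n'D(\hat p\|p)}\le(1-\lambda)^{-(K-1)},\qquad0\le\lambda<1.\label{agrawal}
\end{equation}

\paragraph{Preliminary estimates.} Let $g_x=\sqrt n\,(w_x-p)/\sqrt p\in\mathbb R^K$ and $g_Q=\sum_xQ(x)g_x$. The vector $g_x$ has mean zero, and its covariance is an orthogonal projection of rank $d$. Binomial fourth moments give $\E g_x(v)^4\le3+\omega$, so $\E|g_x|^4\le(3+\omega)K^2$. Chebyshev's inequality, applied in the Frobenius norm for the last bound, yields
\begin{equation}
\E_U|g_x|^2=(1+o(1))d,\qquad|g_U|^2\le KM^{-2/3},\qquad\|\E_U\,g_xg_x^{\top}\|_{\rm op}\le1+KM^{-1/3}.\label{moments}
\end{equation}
Bernstein's inequality gives $m/p\to1$ uniformly, and (\ref{ratio}) gives $w_x\le M^{o(1)}p$. By (\ref{compare}) and the first part of (\ref{moments}),
\begin{equation}
\max_x|g_x|^2\le M^{o(1)}\tau,\qquad K\le M^{o(1)}\tau.\label{crude}
\end{equation}
Moreover, $D(w_Q\|m)-D(w_Q\|p)=D(p\|m)-\ip{w_Q-p}{\ln(m/p)}$. Hence, for all $Q$,
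\begin{equation}
n\,|D(w_Q\|m)-D(w_Q\|p)|\le2|g_U|^2+2|g_Q||g_U|\le\tau M^{-1/4}.\label{shift}
\end{equation}

\paragraph{Lower bound.} Taking $Q$ to be a point mass and using (\ref{shift}) gives $n\sigma\ge n\max_xD(w_x\|p)/\ln M-o(\tau)$. Next, sum (\ref{var}) over an orthonormal basis of the $d$ dimensional space of mean zero functions in $L^2(m)$. This gives $d\sigma\ge\E_U\chi^2(w_x\|m)$. The right side is $(1+o(1))d/n$ by (\ref{moments}). Together, $n\sigma\ge(1-o(1))\tau$.

\paragraph{Upper bound near the uniform distribution.} Fix $0<\eta<1/4$. Let $\varphi(y)=y\ln y-y+1\ge0$, and write $R=D(Q\|U)=\E_U\varphi(MQ)$. Suppose first that $R\le M^{-\eta/2}$.

Split $f=MQ-1$ into the part $f_1$ where $|f|\le\eta$ and the remainder $f_2$. Then $\E_Uf_1^2\le2(1+\eta)R$ and $\E_U|f_2|\le C_\eta R$. By (\ref{moments}) and (\ref{crude}),
\begin{eqnarray*}
|g_Q-g_U|=|\E_Ufg_x|&\le&\sqrt{2(1+\eta)R\,(1+KM^{-1/3})}+C_\eta R\max_x|g_x|\\
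&\le&\big(\sqrt{1+\eta}+o(1)\big)\sqrt{2\tau R}.
\end{eqnarray*}
Pinsker's inequality gives $|w_Q/m-1|\le M^{o(1)}\sqrt R=o(1)$ in every bin. Therefore
\begin{equation}
nD(w_Q\|m)=\tfrac12(1+o(1))|g_Q-g_U|^2\le(1+\eta+o(1))\,\tau R.\label{near}
\end{equation}

\paragraph{Upper bound away from the uniform distribution.} We treat objects of large weight individually, and replace the others by a random subset. This combines Maurey's sampling argument (Pisier, 1981) with a change of measure of the PAC-Bayesian kind (see Seldin and Tishby, 2010).

For weights $a_x\ge0$ with sum $|a|$, put $\Phi(a)=n|a|\,D(w_{a/|a|}\|p)$ and $\Phi(0)=0$. This function is convex and homogeneous of degree one. Let $s=M^\eta$. Call $x$ {\it heavy} if $Q(x)>s^{-2}$ and {\it light} otherwise. Split the sum $R=\E_U\varphi(MQ)$ accordingly as $R_{\rm h}+R_{\rm l}$, and let $Q_{\rm l}$ be the restriction of $Q$ to the light objects. A heavy object has $\varphi(MQ(x))/M\ge Q(x)[(1-2\eta)\ln M-1]$. By convexity, for large $M$,
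\begin{equation}
\Phi(Q)\le\tau\ln M\sum_{x\ \rm heavy}Q(x)+\Phi(Q_{\rm l})\le\frac{\tau R_{\rm h}}{1-3\eta}+\Phi(Q_{\rm l}).\label{heavy}
\end{equation}

Let $\nu_0$ be the law of a random set $A$ which contains each object independently with probability $b=s/M$. For fixed $A$, the pooled histogram of $A$ consists of $n|A|$ draws from $p$. So (\ref{agrawal}), Fubini's theorem and Markov's inequality show that, with probability at least $1-1/M$ over the data,
\begin{equation}
\ln\E_{\nu_0}\,e^{(1-\eta)\Phi(1_A)}\le K\ln(1/\eta)+\ln M.\label{event}
\end{equation}
This event does not involve $Q$.

Now let $\nu$ be the law of a set which contains each $x$ independently with probability $a_x=sQ_{\rm l}(x)\le1/s$. The divergence between Bernoulli laws with means $a$ and $b$ is at most $b\varphi(a/b)+(a-b)^2/(1-b)$. There are at most $s^2$ heavy objects, and $\sum_xa_x^2\le1$ and $Mb^2\le1$. Hence
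\[
D(\nu\|\nu_0)\le s\,(R_{\rm l}+s^2/M)+4.
\]
Jensen's inequality, the Gibbs principle and (\ref{event}) give
\[
(1-\eta)\,s\,\Phi(Q_{\rm l})\le(1-\eta)\,\E_\nu\Phi(1_A)\le D(\nu\|\nu_0)+K\ln(1/\eta)+\ln M.
\]
We divide by $(1-\eta)s$ and use (\ref{crude}), (\ref{shift}) and (\ref{heavy}). The result, for all $Q$, is
\begin{equation}
nD(w_Q\|m)\le\frac{\tau R}{1-3\eta}+\tau M^{-\eta+o(1)}.
\end{equation}
For $R>M^{-\eta/2}$ the last term is $o(\tau R)$, and smaller $R$ are covered by (\ref{near}). Since $\eta$ is arbitrary, Theorem 2 follows.\qed

\subsection{The largest fluctuation}
We now evaluate $\tau$ for $\omega\to0$. In this regime (\ref{ratio}) gives, uniformly in $x$ and $Q$,
\begin{equation}
nD(w_x\|p)=\tfrac12(1+o(1))|g_x|^2,\qquad nD(w_x\|w_Q)=\tfrac12(1+o(1))|g_x-g_Q|^2.\label{quad}
\end{equation}

\paragraph{Lemma 3.} {\it If $k=1$ and $\omega\to0$, then $\tau=(1+o(1))t_*$, and hence $\sigma=(1+o(1))T_*$. Moreover:
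\begin{itemize}
\item[(i)] Suppose $\alpha$ has a finite positive limit. For each $0<\gamma<1$ there is $b>0$ such that some set of at least $M^b$ objects satisfies, for all its members $x\ne y$,
\[
\left|\frac{|g_x|^2}{2t_*\ln M}-1\right|\le\gamma,\qquad\frac{\ip{g_x}{g_y}}{2t_*\ln M}\le\gamma.
\]
\item[(ii)] If $\alpha\to\infty$, then $|g_x|^2=(1+o(1))d$ uniformly in $x$.
\end{itemize}}

By passing to subsequences, we may assume in the proof that $\alpha$ converges in $[0,\infty]$.

\paragraph{Few bins.} If $\alpha\to0$, then $t_*\to1$. Equation (\ref{agrawal}) with $\lambda$ close to one, and a union bound, give $n\max_xD(w_x\|p)\le(1+o(1))\ln M$. So $\tau\to1$.

\paragraph{A logarithmic number of bins.} Let $\alpha$ and $t_*$ now denote their finite positive limits. The vector $g_x$ lies on a translated lattice in the $d$ dimensional space orthogonal to $\sqrt p$. The lattice has basis $e_v/\sqrt{np(v)}-e_K/\sqrt{np(K)}$, $v<K$. Its cell has volume $V=(n/\prod_vnp(v))^{1/2}$ and squared diameter at most $2K^2/(n\min p)=o(\ln M)$.

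Fix a constant $C_0$. At lattice points with $|g|^2\le C_0\ln M$, the histogram $w$ has $w/p=1+O(\sqrt\omega)$. By Stirling's formula, such a point has probability
\[
(2\pi)^{-d/2}\Big(\frac{n}{\prod_vnw(v)}\Big)^{1/2}e^{-nD(w\|p)+o(K)}=V\,(2\pi)^{-d/2}e^{-|g|^2/2}M^{o(1)}.
\]
Add to $g_x$ an independent uniform point of the cell, and call the result $\tilde g_x$. On any centered ball of radius $O(\sqrt{\ln M})$, the density of $\tilde g_x$ is within a factor $M^{o(1)}$ of the standard Gaussian density. Cram\'er's theorem for the chi-square distribution then gives, for fixed $\alpha<t<t'$,
\begin{equation}
\Pr\big\{t\ln M\le\tfrac12|\tilde g_x|^2\le t'\ln M\big\}=M^{-J(t)+o(1)},\qquad J(t)=t-\alpha-\alpha\ln\frac t\alpha.\label{shell}
\end{equation}
Here $J$ is increasing and $J(t_*)=1$. By (\ref{agrawal}) with $\lambda=1/2$ and (\ref{quad}), all objects have $|g_x|^2=O(\ln M)$. So (\ref{shell}) and a union bound give $\tau\le t_*+o(1)$.

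In the other direction, choose $t$ with $\max\{\alpha,(1-\gamma/2)t_*\}<t<t_*$, and take $t'=t_*$. The shell in (\ref{shell}) contains $M^{1-J(t)+o(1)}$ objects. Given which objects these are, their directions are independent, with density at most $M^{o(1)}$ relative to the uniform law on the sphere. By the usual bound on spherical caps, two of them have cosine above $\gamma/2$ with probability at most $M^{o(1)}e^{-d\gamma^2/8}=M^{-\alpha\gamma^2/4+o(1)}$. Take $0<b<\min\{1-J(t),\alpha\gamma^2/8\}$. Then no such pair occurs among the first $\lceil M^b\rceil$ objects in the shell. Replacing $\tilde g$ by $g$ changes inner products by $o(\ln M)$. This proves (i), and with it $\tau\ge t_*-o(1)$.

\paragraph{Many bins.} Let $\alpha\to\infty$. Truncate each coordinate $g_x(v)$ at $\sqrt{np(v)}$, obtaining $\bar g(v)$. By (\ref{ratio}), the truncation affects no object. Bernstein's inequality gives $\Pr\{|\bar g(v)|>y\}\le2e^{-y^2/4}$, and the fourth moment bound gives $\E|\bar g|^2=(1+o(1))d$.

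Multinomial counts are negatively associated (Joag-Dev and Proschan, 1983). In particular, for a sum of functions of the individual counts, all increasing or all decreasing, the moment generating function is at most that of a sum of independent copies. Apply this separately to $\sum_v\bar g(v)_+^2$ and $\sum_v\bar g(v)_-^2$. Their terms are uniformly subexponential, so for fixed $\eta>0$ a deviation $\big||\bar g|^2-d\big|>\eta d$ has probability at most $4e^{-d/C_\eta}=o(1/M)$. This proves (ii). By (\ref{quad}), $\tau\sim\alpha\sim t_*$.\qed

\section{Above the threshold}
The passage from one class to several is deterministic. Throughout this section the rows are positive and satisfy $w_x\le Bw_y$ for all $x,y$. No constant depends on $M$, $K$ or $T$. We use the inequality\footnote{For $a\le1/2$ the right side is $1-2a+2a\sqrt y$, and for $a\ge1/2$ it is $(2a-1)y+2(1-a)\sqrt y$. In both cases, compare arithmetic and geometric means.} $y^a\le1+a(y-1)-\min\{a,1-a\}(\sqrt y-1)^2$ for $0<a<1$. For distributions $q$ and $m$ it gives
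\begin{equation}
\ip{m}{(q/m)^a}\le1-\min\{a,1-a\}\,h^2(q,m).\label{young}
\end{equation}

\subsection{Nearby classes merge}
\paragraph{Lemma 4.} {\it Let $0<\theta<1$. There is $C=C(\theta,B)$ with the following property. If $A$ is a disjoint union of sets $A_j$ with $\sigma(A_j)\le\theta T$, whose centroids satisfy $h^2(m_i,m_j)\le T/C$, then $\sigma(A)\le T$.}\\

We verify (\ref{dual}). Write $m=m_A=\sum_j\pi_jm_j$ with $\pi_j=|A_j|/|A|$. Normalize $y=e^\ell$ so that $\ip my=1$. Put $\mathcal H=\ip{m}{(\sqrt y-1)^2}$ and $\kappa=\min\{\theta,1-\theta\}$. Applying (\ref{dual}) to each $A_j$, at temperature $\theta T$ and with the function $\theta\ell$, gives
\[
\E_{U_A}e^{\ip{w_x}{\ell}/T}\le\sum_j\pi_j\ip{m_j}{y^\theta}^{1/\theta T}\le\sum_j\pi_j\exp\frac{\ip{m_j}{y^\theta-1}}{\theta T}.
\]
Split $y^\theta-1$ into the part $u_1$ where $y\le y_0$ and the remainder $u_2$. For a large constant $y_0=y_0(\theta,B)$, we have $0\le u_2\le(\kappa/2B)(\sqrt y-1)^2$ and $|u_1|\le(1+\sqrt{y_0})|\sqrt y-1|$. By (\ref{young}),
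\[
\ip{m_j}{y^\theta-1}\le-\kappa\mathcal H/2+\xi_j,\qquad\xi_j=\ip{m_j-m}{u_1}.
\]
We have $\sum_j\pi_j\xi_j=0$. Cauchy--Schwarz, (\ref{compare}) and the convexity of $h^2$ give $\xi_j^2\le C'\mathcal HT/C$, with $C'=C'(\theta,B)$. By Hoeffding's lemma,
\[
\sum_j\pi_je^{\xi_j/\theta T}\le\exp\frac{C'\mathcal H}{2C\theta^2T}.
\]
For large $C$ this is at most $e^{\kappa\mathcal H/2\theta T}$. Hence $\E_{U_A}e^{\ip{w_x}{\ell}/T}\le1$.\qed

\subsection{Separated groups give one cluster each}
\paragraph{Proposition 5.} {\it Let $0<\theta<1$. There is $C=C(\theta,B,\pi_0)$ with the following property. Suppose the objects are divided into groups $A_1,\dots,A_r$, each of weight $\pi_j\ge\pi_0$ and with $\sigma(A_j)\le\theta T$. Suppose their centroids satisfy $h^2(m_i,m_j)\ge\Lambda T$ for $i\ne j$, with $\Lambda\ge C$. Then every optimal solution at temperature $T$ has exactly one cluster for each group, and the probability of a wrong assignment is at most $Ce^{-\Lambda/C}$.}\\

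For $r=1$ this follows from $I(c;v)\le\theta TI(c;x)$, so let $r\ge2$. In the proof, $C$ may change from line to line, and $\delta$ denotes any nonnegative quantity bounded by $Ce^{-\Lambda/C}$. Let $z$ be the group of $x$, let $U_j=U_{A_j}$, and let $H$ denote entropy. Let $j(c)$ be the group whose centroid is nearest to $q_c$ in Hellinger distance.

\paragraph{The solution is correct on average.} The optimum is at least as good as the assignment $c=z$. The chain rule gives
\[
I(c;v)=I(z;v)+I(c;v|z)-I(z;v|c),\qquad I(c;x)=H(z)-H(z|c)+I(c;x|z).
\]
Since $I(c;v|z)\le\theta TI(c;x|z)$, we obtain
\[
I(z;v|c)+(1-\theta)\,TI(c;x|z)\le TH(z|c).
\]
The triangle inequality through $P(v|c,z)$ then gives
\begin{equation}
\E\,h^2(q_c,m_z)\le2I(z;v|c)+2I(c;v|z)\le CTH(z|c).\label{avg}
\end{equation}
Let $p_e=\Pr\{j(c)\ne z\}$. When $j(c)\ne z$ we have $h^2(q_c,m_z)\ge\Lambda T/4$. So (\ref{avg}) and Fano's inequality give
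\[
p_e\le\frac C\Lambda H(z|c)\le\frac C\Lambda\,p_e\ln\frac{er}{p_e}.
\]
It follows that $p_e\le\delta$, $H(z|c)\le\delta$ and $\E\,h^2(q_c,m_z)\le\delta T$. For large $\Lambda$ we have $p_e<\pi_0$, so every group equals $j(c)$ for some $c$.

\paragraph{Every cluster, however small, is close to a whole group.} Define
\[
\ell_j=\sum_cP(c|z=j)\ln(m_j/q_c).
\]
For fixed $a>0$ and $1/B\le y\le B$, we have $y^{-a}\le1-a(y-1)+C(\sqrt y-1)^2$. With Jensen's inequality, this gives
\begin{equation}
\ip{m_j}{e^{a\ell_j}}\le1+C\sum_cP(c|z=j)\,h^2(q_c,m_j)\le1+\delta T.\label{ellj}
\end{equation}
Since $P(c)\ge\pi_jP(c|z=j)$, Jensen's inequality also gives
\[
Z(x)\ge\pi_j\exp\big[-\beta D(w_x\|m_j)-\beta\ip{w_x}{\ell_j}\big].
\]
By (\ref{kkt}), the density $f_{cj}=Q_c/U_j$ on $A_j$ therefore satisfies
\[
f_{cj}(x)\le e^{\beta\ip{w_x}{\ln(q_c/m_j)}}\,e^{\beta\ip{w_x}{\ell_j}}.
\]
For any $s>0$, (\ref{dual}) bounds the $L^s(U_j)$ norm of $e^{\beta\ip{w_x}{\ell}}$ by $\ip{m_j}{e^{s\theta\ell}}^{1/s\theta T}$. Fix $1<\rho<s<\min\{2,1/\theta\}$, and apply H\"older's inequality with $1/\rho=1/s+1/s'$. We use (\ref{young}) for the first factor and (\ref{ellj}) for the second. For all $c$ and $j$, this gives
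\begin{equation}
\|f_{cj}\|_{L^\rho(U_j)}\le(1+\delta)\,e^{-h^2(q_c,m_j)/(CT)}.\label{dens}
\end{equation}

Now let $j=j(c)$. For $i\ne j$ we have $h(q_c,m_i)\ge h(m_i,m_j)/2$, so
\begin{equation}
\|f_{ci}\|_{L^\rho(U_i)}\le2e^{-h^2(m_i,m_j)/(CT)}\le\delta.\label{out}
\end{equation}
The masses $\E_{U_i}f_{ci}$ add up to one, so $\E_{U_j}f_{cj}\ge1-\delta$. With (\ref{dens}), this shows that $f_{cj}^\rho-1-\rho(f_{cj}-1)$ has mean at most $\delta$. This function is at least $C^{-1}\min\{|f_{cj}-1|^2,|f_{cj}-1|^\rho\}$. Hence
\begin{equation}
\|f_{cj}-1\|_{L^\rho(U_j)}\le\delta.\label{in}
\end{equation}
In particular $\sum_x|Q_c(x)-U_j(x)|\le\delta$, and so $|q_c/m_j-1|\le\delta$ in every bin.

\paragraph{No group has two clusters.} Suppose $c\ne c'$ and $j(c)=j(c')=j$. By (\ref{kkt}), $q_c\ne q_{c'}$. Put
\[
u=\frac{q_c-q_{c'}}{m_j},\qquad W=\ip{m_j}{u^2}>0,\qquad\psi(x)=\ip{w_x}{u},\qquad\bar Q=\frac{Q_c+Q_{c'}}2.
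\]
Add (\ref{pair}) to the same identity with $c$ and $c'$ exchanged. Since $(a-b)\ln(a/b)\ge2(a-b)^2/(a+b)$, we find
\[
T\sum_x\frac{(Q_c-Q_{c'})^2}{\bar Q}\le\ip{q_c-q_{c'}}{\ln(q_c/q_{c'})}\le(1+\delta)W.
\]
Also $W=\sum_x(Q_c-Q_{c'})\psi$. By Cauchy--Schwarz,
\begin{equation}
TW\le(1+\delta)\,\E_{\bar Q}\psi^2.\label{contra}
\end{equation}

We now bound the right side. By (\ref{var}), $\E_{U_j}\psi^2\le\theta TW$. For any group $i$ and any distribution $Q$ on $A_i$, Cauchy--Schwarz and (\ref{compare}) give
\[
(\E_Q\psi-\E_{U_i}\psi)^2\le\ip{m_i}{u^2}\,\chi^2(w_Q\|m_i)\le CTW\,D(Q\|U_i).
\]
As in Bobkov and G\"otze (1999), the Gibbs principle turns this into
\[
\ln\E_{U_i}e^{\lambda(\psi-\E_{U_i}\psi)}\le CTW\lambda^2\qquad\hbox{for all real }\lambda.
\]
Furthermore, $(\E_{U_i}\psi)^2=\ip{m_i-m_j}{u}^2\le CWh^2(m_i,m_j)$. So, with $\rho'$ the exponent conjugate to $\rho$,
\[
\|\psi^2\|_{L^{\rho'}(U_i)}\le CW\big[T+h^2(m_i,m_j)\big].
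\]
H\"older's inequality with (\ref{out}) and (\ref{in}) yields
\[
\E_{Q_c}\psi^2\le(\theta+\delta)TW+CW\sum_{i\ne j}\big[T+h^2(m_i,m_j)\big]e^{-h^2(m_i,m_j)/(CT)}\le(\theta+\delta)TW.
\]
The same holds for $c'$. Since $\theta<1$, this contradicts (\ref{contra}) when $\Lambda$ is large.\qed

\paragraph{Proof of Theorem 1(a).} By (\ref{ratio}), all rows are positive and within a factor $2B$ of each other. Apply Lemma 3 to each class. Replacing $M$ by the class size changes $T_*$ by a factor $1+o(1)$. So every class has $\sigma\le(1+o(1))T_*\le\theta^2T$, where $\theta=(1+\varepsilon/2)^{-1/2}$. By (\ref{moments}), the centroid of class $j$ is within squared Hellinger distance $O(KM^{-2/3}/n)=o(T_*)$ of $p_j$. These estimates hold on one event, for all $T\ge(1+\varepsilon)T_*$.

For large $C$, Lemma 4 at temperature $\theta T$ shows that every family has $\sigma\le\theta T$. Convexity and the triangle inequality show that the centroids of different families have $h^2\ge\Delta/2$. Proposition 5 completes the proof.\qed

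\section{Below the threshold}
We prove Theorem 1(b). No separation between the classes is needed. It suffices to treat sequences along which $\alpha$ converges in $[0,\infty]$, since divergence in probability can be checked along subsequences. For $x$ in class $j$, we define $g_x$ using $p=p_j$. None of the events below depends on $T$.

\paragraph{Few bins.} If $\alpha\to0$, then $\beta\ge n/(1-\varepsilon/2)$ for large $M$. Fix a bin $v$, put $\bar p=p_1(v)$, and let $y(\zeta)=\bar p+\zeta\sqrt{\bar p(1-\bar p)/n}$. Write $D_2$ for the binary divergence. Since $n\bar p(1-\bar p)\to\infty$, we have $nD_2(y(\zeta)\|y(\zeta'))\to(\zeta-\zeta')^2/2$ for fixed $\zeta,\zeta'$.

Fix $\zeta\ge1$, and let $A_\zeta$ be the set of objects with $y(\zeta)\le w_x(v)\le y(\zeta+1)$. The central limit theorem and the law of large numbers give
\begin{equation}
U(A_\zeta)\ge\frac{\pi_0}{\sqrt{2\pi}}\,e^{-(\zeta+1)^2/2}-o(1).\label{tail}
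\end{equation}
Taking $\ell$ to be a multiple of the indicator of $v$ in (\ref{chernoff}) gives a Chernoff bound within each cluster:
\[
Q_c\{w_x(v)\ge y\}\le e^{-\beta D_2(y\|q_c(v))}\qquad\hbox{for }y\ge q_c(v),
\]
and likewise for the lower tail. Suppose that no $q_c(v)$ lies between $y(\varepsilon\zeta/5)$ and $y(3\zeta)$. Since $U=\sum_cP(c)Q_c$, and $D_2(y\|q)$ increases as $q$ moves away from $y$, we get
\[
U(A_\zeta)\le\exp\left[-\frac{(1-\varepsilon/5)^2}{1-\varepsilon/2}\,\frac{\zeta^2}2+o(1)\right].
\]
The first fraction exceeds one. This contradicts (\ref{tail}) for every fixed $\zeta\ge\zeta_0(\varepsilon,\pi_0)$. Any fixed number of such $\zeta$ can be chosen with disjoint intervals $[\varepsilon\zeta/5,3\zeta]$, and each requires its own cluster. Thus $N_c\to\infty$.

\paragraph{A logarithmic number of bins.} Take the objects of the first class supplied by Lemma 3(i), with $\gamma=\varepsilon/4$. By (\ref{cover}), each is within divergence $T\ln M$ of some center. Let $A$ be a nonempty set of them which are this close to the same center. The centroid minimizes the average divergence, so (\ref{quad}) gives
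\begin{eqnarray*}
(1-\varepsilon)t_*\ln M&\ge&n\,\E_{U_A}D(w_x\|m_A)\;=\;\tfrac12(1+o(1))\big(\E_{U_A}|g_x|^2-|g_{U_A}|^2\big)\\
&\ge&\big(1-2\gamma-2/|A|-o(1)\big)\,t_*\ln M.
\end{eqnarray*}
Hence $|A|\le5/\varepsilon$. After decreasing $b$, we obtain $N_c\ge M^b$.

\paragraph{Many bins.} Let $\alpha\to\infty$. We first show that no two objects are close. For $x$ in class $j$ and $y\ne x$, put $a=\sqrt n\,(w_y-p_j)/\sqrt{p_j}$. Given $w_y$, the product $\ip{g_x}{a}$ is the sum of $w_y(v)/p_j(v)-1$ over the $n$ observations of $x$. These terms are independent and centered, their total variance is $|a|^2$, and they are bounded when $w_y$ satisfies (\ref{ratio}). Bernstein's inequality gives $|\ip{g_x}{a}|=O(|a|\sqrt{\ln M}+\ln M)=o(d+|a|^2)$ for all pairs. By Lemma 3(ii),
\begin{equation}
n\sum_v\frac{(w_x-w_y)^2}{p_j}=|g_x-a|^2\ge(1-o(1))(d+|a|^2).\label{far}
\end{equation}
If $y$ is in the same class as $x$, the right side is $(2-o(1))d$.

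The optimum is at least as good as the assignment $c=x$, which means that
\begin{equation}
I(x;v|c)\le TH(x|c).\label{ident}
\end{equation}
Let $z$ be the class of $x$. Let $y$ be a conditionally independent copy of $x$ given $(c,z)$, and put $p_e=\Pr\{y\ne x\}$. By (\ref{quad}) and (\ref{far}),
\[
I(x;v|c)\ge I(x;v|c,z)=\frac{1+o(1)}{4n}\,\E|g_x-g_y|^2\ge(1-o(1))\,p_e\,T_*\ln M.
\]
Fano's inequality gives $H(x|c)\le\ln(2k)+p_e\ln M$. Since $T\le(1-\varepsilon)T_*$, (\ref{ident}) forces $p_e\ln M=O(1)$. Therefore $H(x|c)=O(1)$ and $I(x;v|c)=O(T_*)$.

Finally, let $y'$ be a conditionally independent copy of $x$ given $c$ alone. By (\ref{compare}) and (\ref{far}),
\[
I(x;v|c)\ge\E\,h^2(w_x,q_c)\ge\tfrac14\E\,h^2(w_x,w_{y'})\ge\frac{d}{Cn}\Pr\{y'\ne x\}.
\]
So $\Pr\{y'\ne x\}=O(1/\ln M)$. On the other hand,
\[
\Pr\{y'=x\}=\frac1M\sum_{c,x}P(c|x)Q_c(x)\le\frac{N_c}M.
\]
Thus $N_c\ge(1-O(1/\ln M))M$, and the proof of Theorem 1 is complete.\qed

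\paragraph{Comparison with the perturbative correction.} Two consequences for data without structure show the size of the effect. Let $k=1$ and $\omega\to0$.

If $K\gg\ln M$, the whole empirical information curve is asymptotically a straight line:
\begin{equation}
\max_{I(c;x)\le R}I(c;v)=(1+o(1))\,\frac{K}{2n\ln M}\,R,\qquad0\le R\le\ln M.
\end{equation}
The upper bound is $\sigma R$. The lower bound is attained by revealing $x$ with probability $R/\ln M$ and returning a common label otherwise, since $I(x;v)\sim d/2n$ by (\ref{moments}) and (\ref{quad}). The bias $Ke^R/2N$ of a fixed balanced partition agrees with this at $R=\ln M$, but at fixed $R>0$ it is smaller by a factor of order $M/\ln M$.

If $K=O(\ln M)$, put the object with the largest fluctuation into a cluster of its own. For a positive limiting $\alpha$, Lemma 3 and (\ref{shift}) show that this hard partition has $I(c;v)\ge(1-o(1))t_*\ln M/N$. Since $t_*\ge1+\alpha$, this exceeds the charge $K/2N$ for one more cluster. So the hard clustering rule also reports spurious clusters. These statements concern large $M$, and do not conflict with the experiments of Still and Bialek, which used at most 50 objects.

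\section{Summary}
A finite data set does fix a lowest meaningful temperature for the Information Bottleneck, as Still and Bialek proposed. For many objects drawn from finitely many classes, with well sampled bins and bounded likelihood ratios, this temperature is given by Eq.~(\ref{Tstar}). Above it, classes that are close on the scale of $T$ merge, classes that are far apart separate, and sampling noise creates no additional cluster, however small. Below it, the number of clusters diverges.

Two effects place the threshold far above the perturbative estimate. The first is that the assignment is chosen after the data are seen, so objects can be sorted by their fluctuations. This alone gives the temperature $1/n$. The second is that a cluster containing one object costs only about $(\ln M)/M$ in $I(c;x)$, while it typically gains about $K/2N$ in apparent relevant information. This alone gives $K/(2n\ln M)$. Equation (\ref{Tstar}) interpolates between the two, and Theorem 2 shows that no other grouping of the objects produces an asymptotically higher threshold.

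\subsection*{References}
\begin{itemize}
\item[] R. Agrawal, Finite-sample concentration of the multinomial in relative entropy. IEEE Trans. Inf. Theory 66 (2020) 6297.
\item[] R. Ahlswede and P. G\'acs, Spreading of sets in product spaces and hypercontraction of the Markov operator. Ann. Probab. 4 (1976) 925.
\item[] V. Anantharam, A. Gohari, S. Kamath and C. Nair, On maximal correlation, hypercontractivity, and the data processing inequality studied by Erkip and Cover. (2013) arXiv:1304.6133.
\item[] N. Barkai and H. Sompolinsky, Statistical mechanics of the maximum-likelihood density estimation. Phys. Rev. E 50 (1994) 1766.
\item[] G. Biroli, T. Bonnaire, V. de Bortoli and M. M\'ezard, Dynamical regimes of diffusion models. Nature Commun. 15 (2024) 9957.
\item[] S. G. Bobkov and F. G\"otze, Exponential integrability and transportation cost related to logarithmic Sobolev inequalities. J. Funct. Anal. 163 (1999) 1.
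\item[] J. M. Buhmann and M. Held, Model selection in clustering by uniform convergence bounds. In {\it Adv. Neural Inf. Proc. Sys. 12} (2000).
\item[] B. Derrida, Random-energy model: an exactly solvable model of disordered systems. Phys. Rev. B 24 (1981) 2613.
\item[] \'E. Gassiat and Z. Naulet, Minimax estimation of the order of separated Gaussian location mixtures. (2026) arXiv:2612.04129.
\item[] K. Joag-Dev and F. Proschan, Negative association of random variables with applications. Ann. Statist. 11 (1983) 286.
\item[] B. G. Lindsay, The geometry of mixture likelihoods: a general theory. Ann. Statist. 11 (1983) 86.
\item[] G. Pisier, Remarques sur un r\'esultat non publi\'e de B. Maurey. In {\it S\'eminaire d'Analyse Fonctionnelle} (1981) \'Ecole Polytechnique.
\item[] Y. Polyanskiy and Y. Wu, Self-regularizing property of nonparametric maximum likelihood estimator in mixture models. (2020) arXiv:2008.08244.
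\item[] K. Rose, E. Gurewitz and G. C. Fox, Statistical mechanics and phase transitions in clustering. Phys. Rev. Lett. 65 (1990) 945.
\item[] Y. Seldin and N. Tishby, PAC-Bayesian analysis of co-clustering and beyond. J. Mach. Learn. Res. 11 (2010) 3595.
\item[] O. Shamir, S. Sabato and N. Tishby, Learning and generalization with the information bottleneck. Theor. Comput. Sci. 411 (2010) 2696.
\item[] N. Slonim and Y. Weiss, Maximum likelihood and the information bottleneck. In {\it Adv. Neural Inf. Proc. Sys. 15} (2002).
\item[] S. Still and W. Bialek, How many clusters? An information-theoretic perspective. Neural Comp. 16 (2004) 2483, physics/0303011.
\item[] N. Tishby, F. Pereira and W. Bialek, The information bottleneck method. In {\it Proc. 37th Annual Allerton Conf.} (1999), physics/0004057.
\item[] T. Wu, I. Fischer, I. L. Chuang and M. Tegmark, Learnability for the information bottleneck. Entropy 21 (2019) 924, arXiv:1907.07331.
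\end{itemize}
\end{document}
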